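\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Guided Bridges on Lie Groups by Monotone Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Jensen, Joshi, and Sommer that represents the Brownian bridge on a connected Lie group as a weighted guided diffusion. The weight becomes increasing once an explicit integrable process is added to it, so the limit at the terminal time follows by monotone convergence. The proof covers every left-invariant metric and every target point, needs no growth hypothesis, and includes the existence of a strong solution across the cut locus.
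\end{abstract}

\section{Introduction}

Guided diffusions make it possible to sample a bridge without knowing the transition density. Delyon and Hu \cite{DH} justified the method in Euclidean space, and Jensen, Joshi, and Sommer \cite[Theorem 1]{JJS} extended it to Lie groups. The delicate step is the $L^1$ convergence of the weight $\varphi_t$ as $t$ approaches the terminal time $T$. In \cite{JJS}, this rests on a uniform integrability statement quoted from Thompson's thesis \cite[Appendix C.2]{Th15}. We have not consulted that appendix, and use nothing from it.

The closest earlier result is Thompson's extension of the Elworthy--Truman heat kernel formula across the cut locus \cite[Theorems 4.1 and 4.2]{Th18}, in which the limit stays outside the expectation. The sequel \cite{JHJS} to \cite{JJS} also keeps the limit, and removes it for simply connected groups. Jensen and Sommer \cite[Theorem 4.4]{JS} state a version for manifolds, with strong solutions as a standing assumption. Corstanje et al.\ reach the terminal time by localizing to events on which the weight is bounded and applying Scheff\'e's lemma \cite{CMS}. On manifolds, they use a different, smooth guiding term \cite{CMSS}.

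Our proof rests on one observation. Laplacian comparison gives
\[
d\varphi_t\ \ge\ -c\,\varphi_t\,\frac{r_t^2}{T-t}\,dt ,
\]
where $r_t$ is the distance to the target, and the mean of $\varphi_t r_t^2/(T-t)$ is a bounded Gaussian integral. Hence $\varphi$ is the difference of two integrable increasing processes. The local time at the cut locus enters only through its sign. The same comparison inequality sends the guided process to its target. This removes the imported uniform integrability, the radial moment bound, the growth hypothesis, and the global Novikov condition from the argument of \cite{JJS}. We have not seen this monotonicity argument elsewhere. The other steps adapt known ideas, which are credited where they occur.

Section~\ref{sec:background} collects the classical facts we need. Section~\ref{sec:bridges} contains the theorem and its proof, and Section~\ref{sec:sampling} records the consequence for importance sampling.

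\section{Notation and Background}\label{sec:background}

\subsubsection{Lie Groups}
Let $G$ be a connected Lie group of dimension $n$, with identity $e$ and a left-invariant Riemannian metric. Left translations are isometries, so $G$ is complete and $\Ric\ge-(n-1)k^2$ for some $k>0$. Fix $v\in G$ and $T>0$, and let $r$ be the distance to $v$. The cut locus $\Cut(v)$ is closed and has volume zero, and $r^2$ is smooth on its complement. Derivatives of $r$ are set to zero on $\Cut(v)\cup\{v\}$, and $\nabla r^2=2r\nabla r$.

The map $\Exp_v$ is a diffeomorphism from an open star-shaped subset of $T_vG$ onto $G\setminus\Cut(v)$, with inverse $\Log_v$. Let $\theta$ be its Jacobian determinant on that subset and zero elsewhere, and put $\Theta=\theta\circ\Log_v$. Then $\theta$ is continuous at $0$ and $\theta(0)=1$. Off $\Cut(v)\cup\{v\}$,
\[
\tfrac12\Delta r^2=n+r\,\partial_r\log\Theta,
\qquad
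\partial_r\log\Theta\le(n-1)\bigl(k\coth(kr)-1/r\bigr),
\]
the inequality being the Laplacian comparison theorem \cite[Chapter 3]{Hsu}. Since $\coth x-1/x\le\min(1,x)$, there is a constant $c\ge0$ such that
\begin{equation}\label{eq:comparison}
\partial_r\log\Theta\le 2c\min(1,r),
\qquad\text{and hence}\qquad
\theta(\xi)\le e^{2c|\xi|}.
\end{equation}

\subsubsection{Brownian Motion}
Let $V_1,\dots,V_n$ be an orthonormal frame of left-invariant vector fields and $V_0=\sum_i\nabla_{V_i}V_i$, so that $\Delta=\sum_iV_i^2-V_0$. Given a standard Brownian motion $B$ in $\R^n$, Brownian motion on $G$ is the unique solution of
\begin{equation}\label{eq:BM}
dX_t=-\tfrac12V_0(X_t)\,dt+V_i(X_t)\circ dB^i_t,\qquad X_0=e,
\end{equation}
and it does not explode \cite{Liao}. Its transition density $p(t,x,y)$ with respect to Riemannian volume is smooth, positive, and symmetric \cite[Chapter 4]{Hsu}. The Chapman--Kolmogorov identity, the Cauchy--Schwarz inequality, and left invariance give
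\begin{equation}\label{eq:pbound}
p(t,x,y)\le\sqrt{p(t,x,x)\,p(t,y,y)}=p(t,e,e).
\end{equation}
We need no other heat kernel estimate.

\subsubsection{Riemannian Brownian Bridges}
A measurable function $f$ on path space is \emph{$\mathcal F_u$-measurable} if it depends only on the path over $[0,u]$. The law of the bridge is determined by
\begin{equation}\label{eq:bridge}
\E[f(X)\mid X_T=v]=\frac{\E[f(X)\,p(T-u,X_u,v)]}{p(T,e,v)}
\end{equation}
for $u<T$ and $\mathcal F_u$-measurable $f\ge0$. We write
\[
q_s(x)=(2\pi s)^{-n/2}e^{-r(x)^2/(2s)}
\]
for the Euclidean analogue of $p(s,x,v)$.

\section{Simulation of Bridges on Lie Groups}\label{sec:bridges}

The guided diffusion of \cite{JJS} is defined by
\begin{equation}\label{eq:guided}
dY_t=-\tfrac12V_0(Y_t)\,dt+V_i(Y_t)\circ dB^i_t-\frac{\nabla r^2(Y_t)}{2(T-t)}\,dt,\qquad Y_0=e .
\end{equation}
Write $r_t=r(Y_t)$ and, for integers $m>1+r(e)$, set
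\[
\tau_m=\inf\{t:r_t\ge m\}\wedge(T-T/m),\qquad \zeta=\lim_m\tau_m\le T.
\]
Lemma~\ref{lem:strong}, whose proof is independent of the rest of this section, provides a unique strong solution on $[0,\zeta)$. Lemma~\ref{lem:arrival} will show that $\zeta=T$.

\subsubsection{Radial Process}
We use Kendall's formula \cite{Kendall}, \cite[Theorem 3.5.1]{Hsu} in its squared form:
\begin{equation}\label{eq:Kendall}
d\,r(X_t)^2=\langle\nabla r^2,V_i\rangle(X_t)\,dB^i_t+\tfrac12\Delta r^2(X_t)\,dt-2r(X_t)\,dL_t .
\end{equation}
Here $L$, the local time at the cut locus, is a continuous non-decreasing functional of the path that grows only while the path is in $\Cut(v)$. For $n=1$ this is the It\^o--Tanaka formula.

\subsubsection{Girsanov Change of Measure}
The following computation is that of Elworthy and Truman, in the form given by Thompson \cite[Section 4]{Th18}. For $t<\zeta$, put $W_t=\int_0^t\langle\nabla r,V_i\rangle(Y_s)\,dB^i_s$ and
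\[
Z_t=\exp\left\{\int_0^t\frac{r_s}{T-s}\,dW_s-\frac12\int_0^t\frac{r_s^2}{(T-s)^2}\,d[W]_s\right\}.
\]
The integrands are bounded up to $\tau_m$, so $Z_{\tau_m}\Pb$ is a probability measure equivalent to $\Pb$. By Girsanov's theorem, under this measure $Y$ solves \eqref{eq:BM} up to $\tau_m$, driven by the Brownian motion with increments $dB^i_t-\langle\nabla r^2,V_i\rangle(Y_t)\,dt/(2(T-t))$. Thus, for $\mathcal F_t$-measurable $H\ge0$,
\begin{equation}\label{eq:Girsanov}
\E[H(Y)Z_t;\ t<\tau_m]=\E[H(X);\ t<\tau_m(X)].
\end{equation}
Almost sure statements about $X$ also transfer to $Y$. In particular, $Y$ spends zero time in $\Cut(v)\cup\{v\}$, so $[W]_t=t$, and \eqref{eq:Kendall} becomes
\begin{equation}\label{eq:radial}
d(r_t^2)=2r_t\,dW_t+n\,dt-\frac{2r_t^2}{T-t}\,dt-2r_t\,(dA_t+dL_t).
\end{equation}
Here $L=L(Y)$ and $dA_t=\partial_r\log\Theta^{-1/2}(Y_t)\,dt$. By \eqref{eq:comparison} and $dL\ge0$,
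\begin{equation}\label{eq:key}
r_t\,(dA_t+dL_t)\ \ge\ -c\,r_t^2\,dt .
\end{equation}
The weight is
\begin{equation}\label{eq:phi}
\varphi_t=\exp\left\{\int_0^t\frac{r_s}{T-s}\,(dA_s+dL_s)\right\},
\end{equation}
as in \cite[Theorem 4.1]{Th18} and \cite[(22)]{JHJS}. (The display in \cite{JJS} contains misprints; see Remark~\ref{rem:misprint}.) From \eqref{eq:radial},
\begin{align*}
d\log q_{T-t}(Y_t)&=\frac{n\,dt-d(r_t^2)}{2(T-t)}-\frac{r_t^2\,dt}{2(T-t)^2}\\
&=-\frac{r_t\,dW_t}{T-t}+\frac{r_t^2\,dt}{2(T-t)^2}+d\log\varphi_t ,
\end{align*}
which integrates to
\begin{equation}\label{eq:factor}
q_T(e)\,\varphi_t=q_{T-t}(Y_t)\,Z_t .
\end{equation}

\subsubsection{Delyon and Hu in Lie Groups}
The result below is \cite[Theorem 1]{JJS}, with the constant identified and the formula extended to the closed time interval.

\begin{theorem}\label{thm:main}
Equation \eqref{eq:guided} has a pathwise unique strong solution on $[0,T)$, and $Y_t\to v$ almost surely as $t\uparrow T$. The weight $\varphi_T$, given by \eqref{eq:phi} with $t=T$, is almost surely positive and finite. For every $u<T$ and every $\mathcal F_u$-measurable $f\ge0$,
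\begin{equation}\label{eq:main}
\E[f(X)\mid X_T=v]=C\,\E[f(Y)\varphi_T],\qquad C=\frac{q_T(e)}{p(T,e,v)}.
\end{equation}
With $Y_T=v$, the same holds for every measurable $f\ge0$ of the whole path on $[0,T]$. In particular, the bridge and $Y$ have equivalent laws.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:arrival} and~\ref{lem:strong} give the first sentence, and Lemma~\ref{lem:L1} gives the second. For bounded $\mathcal F_u$-measurable $f\ge0$, the quantity $C\,\E[f(Y)\varphi_t]$ tends to the left side of \eqref{eq:main} by Lemma~\ref{lem:Gauss}, and to the right side by Lemma~\ref{lem:L1}. The two sides therefore define probability measures that agree on $\bigcup_{u<T}\mathcal F_u$. This algebra generates the Borel sets of the space of continuous paths on $[0,T]$, so the measures coincide.\qed
\end{proof}

\begin{lemma}\label{lem:arrival}
Almost surely, $\zeta=T$, $\int_0^T r_s^2\,(T-s)^{-1}ds<\infty$, and $\lim_{t\uparrow T}Y_t=v$.
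\end{lemma}

\begin{proof}
We use a Lyapunov supermartingale, a standard device for guided processes (cf.\ \cite[Proposition 3.5]{CMS}). On $[0,\zeta)$, let
\[
S_t=e^{-2ct}r_t^2+2\int_0^te^{-2cs}\frac{r_s^2}{T-s}\,ds+n(T-t).
\]
By \eqref{eq:radial} and \eqref{eq:key}, $dS_t\le2e^{-2ct}r_t\,dW_t$. So $S$ is a non-negative continuous local supermartingale, and it has a finite limit as $t\uparrow\zeta$. The integral term is increasing and at most $S$, so it has a finite limit, and then so does $r_t$. In particular, $r_t$ is bounded on $[0,\zeta)$. Hence $\tau_m=T-T/m$ for large $m$, and $\zeta=T$. The limit of $r_t$ is zero, since otherwise the integral would diverge.\qed
\end{proof}

\begin{lemma}\label{lem:Gauss}
For $u<T$ and bounded $\mathcal F_u$-measurable $f\ge0$,
\[
\lim_{t\uparrow T}C\,\E[f(Y)\varphi_t]=\E[f(X)\mid X_T=v].
\]
Moreover, $\sup_{t<T}\E[\varphi_t\,r_t^2/(T-t)]<\infty$.
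\end{lemma}

\begin{proof}
Let $m\to\infty$ in \eqref{eq:Girsanov} and insert \eqref{eq:factor}. For $t<T$ and $\mathcal F_t$-measurable $H\ge0$, this gives
\begin{equation}\label{eq:transfer}
q_T(e)\,\E[H(Y)\varphi_t]=\E[H(X)\,q_{T-t}(X_t)].
\end{equation}
We now rescale as in \cite[Lemma 7]{DH} and \cite{Th18,JJS}. Let $u<t<T$, $\varepsilon=\sqrt{T-t}$, $j\in\{0,1\}$, and let $\gamma$ be the standard Gaussian measure on $T_vG$. In \eqref{eq:transfer}, use the Markov property at time $u$ and write the position at time $t$ as $\Exp_v(\varepsilon\xi)$:
\begin{multline*}
q_T(e)\,\E\Bigl[f(Y)\Bigl(\frac{r_t^2}{T-t}\Bigr)^{j}\varphi_t\Bigr]\\
=\E\Bigl[f(X)\int_{T_vG}|\xi|^{2j}\,p\bigl(t-u,X_u,\Exp_v(\varepsilon\xi)\bigr)\,\theta(\varepsilon\xi)\,\gamma(d\xi)\Bigr].
\end{multline*}
For $t\ge(u+T)/2$, \eqref{eq:comparison} and \eqref{eq:pbound} bound the inner integrand by a deterministic constant times $|\xi|^{2j}e^{2c\sqrt T|\xi|}$, which is $\gamma$-integrable. As $t\uparrow T$, the integrand tends to $|\xi|^{2j}p(T-u,X_u,v)$.

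For $j=0$, dominated convergence and \eqref{eq:bridge} prove the first claim. For $j=1$, $f=1$, and $u=0$, the bound proves the second claim on $[T/2,T)$. On $[0,T/2]$ it follows from \eqref{eq:transfer}, because $r^2q_s/s\le(2\pi s)^{-n/2}$.\qed
\end{proof}

\begin{lemma}\label{lem:L1}
Almost surely $0<\varphi_T<\infty$, and $\varphi_t\to\varphi_T$ almost surely and in $L^1$.
\end{lemma}

\begin{proof}
Define
\[
J_t=c\int_0^t\varphi_s\,\frac{r_s^2}{T-s}\,ds .
\]
By \eqref{eq:key} and \eqref{eq:phi}, $d\varphi_t\ge-dJ_t$. Thus $J$ and $\varphi+J$ are both non-negative and non-decreasing. By Lemma~\ref{lem:Gauss}, $\E[J_t]$ is bounded and $\E[\varphi_t]\to1/C$. By monotone convergence, both processes converge almost surely and in $L^1$ as $t\uparrow T$, and so does their difference $\varphi$.

By \eqref{eq:key} and Lemma~\ref{lem:arrival}, the negative part of the integral in \eqref{eq:phi} is finite on $[0,T)$. The limit is therefore positive and equals \eqref{eq:phi} with $t=T$.\qed
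\end{proof}

It remains to construct the strong solution, although the drift is discontinuous on the cut locus. The argument in \cite{JJS} obtains a solution by a change of measure and does not address this point. One could appeal to the theory of equations with measurable drift initiated by Zvonkin and Veretennikov \cite{Ver}, but convexity allows a direct proof. From that theory we borrow the idea of interpolating between two solutions (see \cite{FF}). The Hessian is then bounded as in the usual proof of Tanaka's formula.

\begin{lemma}\label{lem:strong}
Equation \eqref{eq:guided} has a pathwise unique strong solution on $[0,\zeta)$.
\end{lemma}

\begin{proof}
\emph{Reduction.} Replace the factor $1/(2(T-t))$ in \eqref{eq:guided} by a smooth compactly supported function of $(t,y)$ that agrees with it when $t\le T-T/m$ and $r(y)\le m$. The guiding drift is now bounded. By Girsanov's theorem, the truncated equation has a weak solution, and every solution spends zero time in $\Cut(v)$. Weak existence and pathwise uniqueness imply strong existence, by the Yamada--Watanabe theorem \cite{YW,Kurtz}. So it suffices to show that two solutions $Y,\tilde Y$ of the truncated equation, driven by the same $B$ up to a stopping time $\eta\le T$, agree up to $\eta$. This also shows that the solutions for different $m$ patch together.

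\emph{Convexity.} In coordinates near any point $x$, the function $w(y)=\lambda|y|^2-r(y)^2$ is convex for large $\lambda$. This well-known fact is clear for $x=v$. For $x\ne v$, take a small geodesic sphere $\Sigma$ about $x$ that separates $x$ from $v$. For $y$ near $x$,
\[
r(y)^2=\min_{z\in\Sigma}\bigl(r(z)+\operatorname{dist}(z,y)\bigr)^2 .
\]
The functions in the minimum have uniformly bounded second derivatives in $y$, so $w$ is a maximum of convex functions.

Cover $G$ by countably many small open coordinate balls $U$, each with such a $w$ on a neighborhood of $\bar U$. Writing $D$ for coordinate derivatives, the It\^o form of the equation in $U$ is
\[
dY_t=a(Y_t)\,dB_t+\bigl(b(t,Y_t)+\beta(t,Y_t)Dw(Y_t)\bigr)dt ,
\]
with $a,b,\beta$ smooth and $a$ invertible. We take each ball so small that, for some $\delta>0$, every convex combination $\bar a$ of values of $a$ satisfies $\bar a\bar a^{\mathsf T}\ge\delta I$.

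\emph{Uniqueness.} Let
\[
\sigma=\eta\wedge\inf\{t:Y_t\ne\tilde Y_t\},\qquad
\sigma_U=\eta\wedge\inf\{t\ge\sigma:Y_t\notin U\text{ or }\tilde Y_t\notin U\}.
\]
If $\sigma<\eta$, then $\sigma_U>\sigma$ for some $U$. It is therefore enough to show, for each $U$, that $Y=\tilde Y$ on $[\sigma,\sigma_U]$.

Let $w_l$ be mollifications of $w$. They are convex, $w_l$ and $Dw_l$ are uniformly bounded on $\bar U$, and $Dw_l\to Dw$ off $\Cut(v)$. For $\alpha\in[0,1]$, the process $Y^\alpha=\alpha Y+(1-\alpha)\tilde Y$ has bounded drift and a diffusion coefficient of the form $\bar a$. Since $D^2w_l\ge0$, It\^o's formula for $w_l(Y^\alpha)$ yields
\[
\sup_{l,\alpha}\ \E\int_\sigma^{\sigma_U}\tr D^2w_l(Y^\alpha_t)\,dt<\infty .
\]
The norm of a positive semidefinite matrix is at most its trace. Hence, with $0/0=0$, for almost every $t\in(\sigma,\sigma_U)$,
\[
h_t:=\frac{|Dw(Y_t)-Dw(\tilde Y_t)|}{|Y_t-\tilde Y_t|}\le\liminf_l\int_0^1\tr D^2w_l(Y^\alpha_t)\,d\alpha .
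\]
By Fatou's lemma, $\int_\sigma^{\sigma_U}h_t\,dt<\infty$ almost surely. The coefficients $a,b,\beta$ are bounded and Lipschitz on $\bar U$, and $Dw$ is bounded. It\^o's formula then shows that, for a large constant $K$,
\[
|Y_t-\tilde Y_t|^2\exp\Bigl\{-K\int_\sigma^t(1+h_s)\,ds\Bigr\}
\]
is a non-negative local supermartingale on $[\sigma,\sigma_U]$. It starts at zero, so it stays at zero.\qed
\end{proof}

\begin{remark}\label{rem:misprint}
Formula (11) of \cite{JJS} prints $r_s^2$ for $r_s$ in \eqref{eq:phi}, and $\Theta$ for $\Theta^{-1/2}$ in $dA$. The change of measure in that paper leads to \eqref{eq:phi}, which is the form used in the sequel \cite[(22)]{JHJS}. The correction is necessary. On $\R/2\pi\mathbb Z$ with $v=e$, the printed weight is $\varphi_T^{\pi}$, and it could satisfy \eqref{eq:main} with some constant only if $\varphi_T$ were deterministic. But $\E[\varphi_T]=p(T,e,e)/q_T(e)>1$, whereas $\varphi_T=1$ on the paths that avoid the antipode, which have positive probability.
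\end{remark}

\section{Importance Sampling}\label{sec:sampling}

Taking $f=1$ in Theorem~\ref{thm:main} gives
\[
p(T,e,v)=(2\pi T)^{-n/2}\exp\Bigl(-\frac{\operatorname{dist}(e,v)^2}{2T}\Bigr)\,\E[\varphi_T]
\]
for every $v\in G$, including $v\in\Cut(e)$. The average of $q_T(e)\varphi_T$ over independent guided paths is thus an unbiased and strongly consistent estimator of the heat kernel. This is the identity behind the metric estimation on $\mathrm{SO}(3)$ in \cite{JJS}.

\begin{thebibliography}{99}

\bibitem{CMS}
Corstanje, M., van der Meulen, F., Schauer, M.: Conditioning continuous-time Markov processes by guiding. arXiv:2111.11377 (2021)

\bibitem{CMSS}
Corstanje, M., van der Meulen, F., Schauer, M., Sommer, S.: Simulating conditioned diffusions on manifolds. arXiv:2403.05409 (2024)

\bibitem{DH}
Delyon, B., Hu, Y.: Simulation of conditioned diffusion and application to parameter estimation. Stochastic Process. Appl. \textbf{116}, 1660--1675 (2006)

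\bibitem{FF}
Fedrizzi, E., Flandoli, F.: Pathwise uniqueness and continuous dependence for SDEs with non-regular drift. Stochastics \textbf{83}, 241--257 (2011)

\bibitem{Hsu}
Hsu, E.P.: Stochastic Analysis on Manifolds. American Mathematical Society (2002)

\bibitem{JHJS}
Jensen, M.H., Hilgendorf, L., Joshi, S., Sommer, S.: Bridge simulation and metric estimation on Lie groups and homogeneous spaces. arXiv:2112.00866 (2021)

\bibitem{JJS}
Jensen, M.H., Joshi, S., Sommer, S.: Bridge simulation and metric estimation on Lie groups. arXiv:2106.03431 (2021)

\bibitem{JS}
Jensen, M.H., Sommer, S.: Simulation of conditioned semimartingales on Riemannian manifolds. arXiv:2105.13190 (2021)

\bibitem{Kendall}
Kendall, W.S.: The radial part of Brownian motion on a manifold: a semimartingale property. Ann. Probab. \textbf{15}, 1491--1500 (1987)

\bibitem{Kurtz}
Kurtz, T.G.: Weak and strong solutions of general stochastic models. Electron. Commun. Probab. \textbf{19} (2014)

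\bibitem{Liao}
Liao, M.: L\'evy Processes in Lie Groups. Cambridge University Press (2004)

\bibitem{Th15}
Thompson, J.: Submanifold Bridge Processes. Ph.D. thesis, University of Warwick (2015)

\bibitem{Th18}
Thompson, J.: Brownian bridges to submanifolds. Potential Anal. (2018). Numbering as in arXiv:1604.05182

\bibitem{Ver}
Veretennikov, A.Yu.: On strong solutions and explicit formulas for solutions of stochastic integral equations. Math. USSR-Sb. \textbf{39}, 387--403 (1981)

\bibitem{YW}
Yamada, T., Watanabe, S.: On the uniqueness of solutions of stochastic differential equations. J. Math. Kyoto Univ. \textbf{11}, 155--167 (1971)

\end{thebibliography}

\end{document}
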